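\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{\emph{#1}}~}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\alg}{\textsc{adf-symvol}}
\newcommand{\sample}{\textsc{hsample}}
\newcommand{\decay}{\textsc{decay}}
\newcommand{\rone}{(\emph{i})~}
\newcommand{\rtwo}{(\emph{ii})~}
\newcommand{\rthree}{(\emph{iii})~}

\title{Covering by Corners:\\ A Short Convergence Proof for\\
Density-Directed Volume Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fairness verifier FairSquare bounds the probability of a
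real-arithmetic formula by packing it with disjoint boxes, whose sizes
are judged by step functions. Its guarantees rest on a convergence
theorem of Albarghouthi, D'Antoni, Drews, and Nori, of which we give a
short elementary proof. For independent variables with arbitrary
densities, and for every run that lowers its size threshold only when no
box is available, we
\rone show, by looking at the corners of one box, that the samples cover
almost all of the formula inside the region where the step functions are
positive;
\rtwo deduce convergence to the exact weighted volume in that region,
provided that no weight is counted outside it; and
\rthree show that this proviso, which is tacit in the original, is
necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many questions about the bias of a decision-making program are questions
about the probabilities of its outcomes. Albarghouthi et
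al.~\cite{source} express each such probability as the \emph{weighted
volume} of a formula $\varphi$ over the reals. Their algorithm, \alg,
bounds this volume from below by asking an SMT solver for disjoint boxes
inside $\varphi$. This paper is about why the bound becomes exact.

\paragraph{The convergence theorem}
The algorithm measures each side of a box by the area under a step
function. It accepts any box whose sides all reach a threshold, and it
lowers the threshold when none is left. The main theorem
of~\cite{source} comes in two parts, Theorems~2 and~3 there. A single
run converges to the weighted volume of $\varphi\cap R$, where $R$ is
the region in which the step functions are positive. Fairly interleaved
runs whose regions partition $\RR^n$ converge to the weighted volume of
$\varphi$. Both parts presuppose that a run counts no weight outside its
own region.

\paragraph{Convergence from one inequality}
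The solver may return boxes of any shape, in any admissible position.
Our proof needs just one fact about them: \emph{a box that meets another
box, and is at least as long in every direction, contains one of its
$2^n$ corners.} On an open piece of $\varphi\cap R$ where the step
functions are constant, this gives, at every moment of a run,
\begin{equation}\label{eq:slogan}
 \text{volume not yet covered}\;\leq\;
 2^n\cdot\text{volume that will be covered later}.
\end{equation}
The right side tends to zero, hence so does the left. The argument uses
no covering or differentiation theorem, and no result of~\cite{source}.

\paragraph{Contributions}
\begin{itemize}
\item We prove both parts of the convergence theorem
from~\eqref{eq:slogan}, for all the formulas, densities, step functions,
decay rates, and solver choices allowed in~\cite{source}. The proof also
handles a case that the original argument omits: an uncovered set that
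has positive volume but contains no cube.
(Sec.~\ref{sec:overview} and Appendix~\ref{app:proofs})
\item We find the limit even when weight is counted outside $R$. It
exceeds the intended value by exactly that weight, so we obtain the
original equalities in every case in which they are true.
(Sec.~\ref{sec:limit})
\end{itemize}

\section{Overview and Illustration}\label{sec:overview}

Take $\varphi\equiv 0<x<1$, and measure intervals by their length. At
threshold $t$, the algorithm picks disjoint closed subintervals of
$(0,1)$ of length at least $t$ until no more fit. Write $U$ for the
union of all the intervals it ever picks, and $|\cdot|$ for Lebesgue
measure.

\paragraph{Half of every open set is covered}
Consider the moment when threshold $t$ is abandoned, and let
$W\subseteq(0,1)$ be open. Each interval $[x,x+t]\subseteq W$ meets a
sample, or it could still be picked. That sample has length at least
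$t$, so it contains $x$ or $x+t$. Thus every such $x$ belongs to
$W\cap U$ or to its translate by $-t$. Letting $t$ tend to zero, we get
$|W|\leq2\,|W\cap U|$.

\paragraph{From half to all}
The set left uncovered after $k$ steps is itself open. Taking it as $W$
gives~\eqref{eq:slogan} with $n=1$. In higher dimensions, the $2^n$
corners of a box take the place of the two endpoints.

\paragraph{Meeting every box is not enough}
It may seem sufficient that every interval of positive length meets a
sample. To see that it is not, ignore the threshold and enumerate the
rationals in $(0,1)$. At step $k\geq1$, surround the first uncovered
rational by a closed subinterval of length at most $2^{-k-1}$ that
avoids the earlier ones. All these rationals are eventually covered, yet
$|U|\leq1/2$. This is why our proof uses the \emph{size} of the sample
that meets $[x,x+t]$.

\section{Weighted Volume and Box Sampling}\label{sec:model}

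This section recalls the problem and the algorithm of~\cite{source} in
geometric terms.

\subsection{Formulas and densities}

Let $\varphi$ be a first-order formula of linear real arithmetic or of
real closed fields, with free variables $x_1,\dots,x_n$. We identify it
with its set of models in $\RR^n$. Given probability densities
$p_1,\dots,p_n$ on $\RR$, the \emph{weighted volume} of a measurable set
$A$ is
\[
 \mu(A)=\int_A\prod_{j=1}^n p_j(x_j)\,dx .
\]
We call $A$ \emph{null} if $|A|=0$; in that case $\mu(A)=0$ as well.

\begin{definition}[Approximate density functions]
An \emph{approximate density function} (ADF) takes a positive constant
value on each of finitely many disjoint bounded intervals $[a,b)$, and
vanishes elsewhere. The \emph{region} of ADFs $s_1,\dots,s_n$ is the
bounded set
\[
 R=\{x\in\RR^n : s_j(x_j)>0\text{ for all }j\}.
\]
\end{definition}

No relation between $s_j$ and $p_j$ is assumed. A \emph{box}, or
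hyperrectangle, is a product $H=I_1\times\dots\times I_n$ of nonempty
closed intervals, its \emph{sides}. Sides may be unbounded, as they are
in FairSquare after sample maximization. We put
$\delta_j(H)=\int_{I_j}s_j$.

\subsection{The sampling algorithm}

\begin{definition}[Runs of \alg]
Fix $\lambda\in(0,1)$. A \emph{run} starts with $\vol=0$ and threshold
$t=1$, and takes infinitely many steps of the following two kinds.
\begin{itemize}
\item \textup{\sample}: choose any box $H\subseteq\varphi$ that is
disjoint from all earlier samples and has $\delta_j(H)\geq t$ for all
$j$. Record $H$ as a \emph{sample}, and add $\mu(H)$ to $\vol$.
\item \textup{\decay}: if there is no such box, replace $t$ by
$\lambda t$.
\end{itemize}
\end{definition}

In~\cite{source}, the three conditions on $H$ are written as constraints
on its endpoints: a universally quantified formula for containment,
blocking clauses for disjointness, and piecewise linear expressions for
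the $\delta_j$. The restriction on \decay\ is the hypothesis under which
the convergence theorem is stated there.

Let $U_k$ be the union of the samples taken in the first $k$ steps, a
closed set, and let $U=\bigcup_kU_k\subseteq\varphi$. Because samples
are disjoint, the value of $\vol$ after $k$ steps is
\begin{equation}\label{eq:vol}
 \vol_k=\mu(U_k),\qquad\text{which increases to }\mu(U).
\end{equation}
Counting only \sample\ steps, as in~\cite{source}, gives the same limit.
Counting all steps lets us include runs with finitely many samples.

\section{The Limit of \alg}\label{sec:limit}

We now state the convergence theorems, after making explicit an
assumption on which they depend.

\paragraph{Weight outside the region}
The proof in~\cite{source} takes $\vol_k\leq\mu(\varphi\cap R)$ to be an
invariant. Read literally, however, \sample\ allows a box to extend
beyond $R$.

\begin{example}
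Let $n=1$ and $\varphi\equiv\mathit{true}$. Let $p_1$ be uniform on
$[0,2]$, and let $s_1$ equal $2$ on $R=[0,1)$. The box $[1/2,2]$ has
$\delta_1=1$, so it may be the first sample. Its weight is $3/4$,
whereas $\mu(\varphi\cap R)=1/2$.
\end{example}

\begin{definition}[Confined runs]
A run is \emph{confined} if $\mu(U\setminus R)=0$.
\end{definition}

Confinement costs nothing to enforce. The region $R$ is defined by a
linear formula, and every run on $\varphi\wedge R$ is confined.

\paragraph{One run}
The first theorem applies to all runs, confined or not.

\begin{theorem}[Limit of a run]\label{thm:one}
In every run of \textup{\alg}, the set $(\varphi\cap R)\setminus U$ is
null, and
\[
 \lim_{k\to\infty}\vol_k=\mu(\varphi\cap R)+\mu(U\setminus R).
\]
In particular, $\vol_k$ converges to $\mu(\varphi\cap R)$ if and only if
the run is confined.
\end{theorem}

It follows that confinement is equivalent to the invariant assumed
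in~\cite{source}. It also follows that one may leave the sampler as it
is and add $\mu(H\cap R)$ in place of $\mu(H)$; the limit is then always
$\mu(\varphi\cap R)$.

\paragraph{Interleaved runs}
To reach all of $\varphi$, one combines runs with different ADFs, each
keeping its own threshold and its own samples.

\begin{theorem}[Limit of interleaved runs]\label{thm:all}
Let $P_1,P_2,\dots$ be runs, with the same densities, whose regions
$R_1,R_2,\dots$ partition $\RR^n$. Suppose that $P_i$ runs on $\varphi$
or on $\varphi\wedge R_i$, and let $U^i$ be the union of its samples.
Interleave the runs so that each takes infinitely many steps, and let
$\vol_k$ be their total after $k$ steps. Then
\[
 \lim_{k\to\infty}\vol_k=\mu(\varphi)+\sum_i\mu(U^i\setminus R_i).
\]
In particular, $\vol_k$ converges to $\mu(\varphi)$ if and only if every
$P_i$ is confined.
\end{theorem}

Appendix~\ref{app:proofs} proves both theorems. The proofs use nothing
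about the thresholds $1,\lambda,\lambda^2,\dots$ except that they are
positive and decrease to zero, so any such schedule works.

\section{Related Work}\label{sec:related}

\paragraph{The original proof}
The algorithm and the convergence statements are due to Albarghouthi et
al.~\cite{source}. FairSquare was later published in~\cite{fairsquare};
our comments concern only the text of~\cite{source}. Its Appendix~B
follows two series, of true and of approximate volumes, and derives a
contradiction from a hypercube of positive weight that remains
unsampled. It then treats interleaved runs by enumerating and
rearranging a double series. As Sec.~\ref{sec:overview} shows, excluding
such a hypercube does not by itself make the uncovered set null.

We keep one observation from that proof: the total approximate volume is
finite, so each threshold is eventually exhausted. The corner inequality
replaces both the argument by contradiction and the missing step from
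hypercubes to measure. Monotone convergence replaces the rearrangement.

\paragraph{Covering arguments}
The standard tools for the missing step are Lebesgue's density theorem
and Banach's proof of the Vitali covering theorem~\cite{banach}. The
latter covers the remainder by enlarged copies of the later samples.
Bounding the remainder by a vanishing tail is an idea we take from that
proof, and passing from a fixed fraction of each open set to almost all
of it is also classical~\cite[Sec.~1.5]{evans}. In our argument, nothing
is enlarged and no sample's volume is estimated: we only translate one
set $2^n$ times. Small translates are used in a similar way in
Steinhaus's theorem on sets of positive measure~\cite{steinhaus}. The
fact about corners is well known in the study of piercing numbers; see
Chudnovsky et al.~\cite{chudnovsky} and Caoduro and
Seb\H{o}~\cite{caoduro}. Our contribution is to combine these ideas into
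a proof for \alg.

\paragraph{Probabilistic verification with boxes}
Sankaranarayanan et al.~\cite{sankaranarayanan} earlier used boxes to
bound the probability of a polyhedron. More recently, Boetius et
al.~\cite{boetius} and Li et al.~\cite{li} bounded probabilities for
neural networks by subdividing the input space, and the former proved
completeness under conditions on the problem and the heuristics. Those
algorithms control the subdivision. Here the solver places the boxes,
and the proof must cover all of its choices.

\paragraph{Future work}
Our theorems give no rate of convergence. A natural next question is how
the number of solver calls needed for a given accuracy depends on the
ADFs and on the threshold schedule.

\appendix
\section{Proofs}\label{app:proofs}

Call an open set $W\subseteq\varphi$ a \emph{cell} if each $s_j(x_j)$
equals a positive constant $c_j$ on $W$. Cells lie in $R$, so they are
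bounded, and an open subset of a cell is a cell.

Finitely many cells cover $\varphi\cap R$ up to a null set. Indeed, by
quantifier elimination~\cite{tarski}, $\varphi$ is equivalent to a
Boolean combination of sign conditions on finitely many nonzero
polynomials. Add the polynomials $x_j-a$ for all step endpoints $a$ of
each $s_j$. The zero set of a nonzero polynomial is null, by Fubini's
theorem and induction on $n$. Each choice of strict signs defines an
open set, which is either a cell or disjoint from $\varphi\cap R$.

\begin{lemma}[Corner inequality]\label{lem:corner}
For every run and every cell $W$, we have $|W|\leq2^n\,|W\cap U|$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:corner}}
The samples taken at threshold $t$ are disjoint, and each carries at
least $t^n$ of the finite integral of $\prod_js_j(x_j)$. So there are
finitely many of them, and \decay\ is applied at every
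$t=1,\lambda,\lambda^2,\dots$.

Fix such a $t$, let $Q_t=\prod_j[0,t/c_j]$, and suppose that
$x+Q_t\subseteq W$. This box lies in $\varphi$ and has $\delta_j=t$ for
all $j$. Since \decay\ was applied at $t$, it meets a sample $H$ taken
before then, and $\delta_j(H)\geq t$ for all $j$. The $j$th side of $H$
must contain an endpoint of the $j$th side of $x+Q_t$: otherwise it
would lie strictly between the endpoints, giving $\delta_j(H)<t$. Hence
$H$ contains a corner of $x+Q_t$, and this corner lies in $W\cap U$.
Therefore
\[
 \{x : x+Q_t\subseteq W\}\;\subseteq
 \bigcup_{v\text{ a corner of }Q_t}\bigl((W\cap U)-v\bigr).
\]
The right side has measure at most $2^n|W\cap U|$. Since $W$ is open,
the left side is open and increases to $W$ as $t\downarrow0$. \qed

\subsection*{Proof of Theorem~\ref{thm:one}}
Let $G$ be a cell. As $U_k$ is closed, $G\setminus U_k$ is a cell too,
and Lemma~\ref{lem:corner} gives
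\[
 |G\setminus U|\;\leq\;|G\setminus U_k|\;\leq\;
 2^n\,|(G\cap U)\setminus U_k|.
\]
The sets on the right are bounded and decrease to $\emptyset$, so
$G\setminus U$ is null. Hence $(\varphi\cap R)\setminus U$ is null.
Since $U\subseteq\varphi$, we get $\mu(U\cap R)=\mu(\varphi\cap R)$,
and~\eqref{eq:vol} gives the limit. \qed

\subsection*{Proof of Theorem~\ref{thm:all}}
By Theorem~\ref{thm:one}, the contribution of $P_i$ to $\vol_k$
increases to $\mu(\varphi\cap R_i)+\mu(U^i\setminus R_i)$. Sum over $i$,
using monotone convergence and
$\sum_i\mu(\varphi\cap R_i)=\mu(\varphi)$. \qed

\end{document}
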